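\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\usepackage[text={140mm,210mm},left=35mm,vmarginratio=1:1]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\tr}{\mathsf{T}}

\begin{document}
\title{\textbf{A short proof of the limit theorems for parameter estimators of stochastic SIS epidemics on complete graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:}
In this paper, we revisit the estimators of Bu and Xue for the infection and recovery rates of the stochastic SIS epidemic on the complete graph with $n$ vertices. We give one short, self-contained proof of their consistency, their central limit theorem (CLT) and their moderate deviation principle (MDP), the last on the whole range $\sqrt n\ll a_n\ll n$. The truncated estimation error lies between two quadratic polynomials in the state of the epidemic. Kolmogorov's forward equation, applied to the exponentials of these polynomials, gives a two-sided bound on the Laplace transform of the error, and all three theorems follow from this bound. No limit theorem for Markov chains is used.

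\section{Introduction}\label{section one}

In this paper, we give an elementary proof of the results of Bu and Xue \cite{BuXue} on estimating the two rates of a susceptible-infectious-susceptible (SIS) epidemic. The model is the contact process on the complete graph $C_n$ with $n$ vertices. Writing $A_t$ for the set of infectious vertices at time $t$, its transitions are
\[
A\to
\begin{cases}
A\setminus\{x\}\text{~at rate~}\theta & \text{for each~}x\in A,\\
A\cup\{x\}\text{~at rate~}\frac{\lambda}{n}|A| & \text{for each~}x\notin A.
\end{cases}
\]
The infection rate $\lambda>0$ and the recovery rate $\theta>0$ are unknown. The epidemic is observed on a fixed time interval, and $n$ tends to infinity.

Bu and Xue introduce estimators of $\lambda$ and $\theta$ and prove consistency, a CLT and an MDP. They deduce the first two from Kurtz's limit theorems for density-dependent Markov chains \cite{Kurtz1978, Ethier1986}. For the MDP they start from the sample-path MDP of Xue \cite{Xue}, contract it to the final time, and solve the resulting variational problem. They then use the large deviation principle of Pardoux and Samegni-Kepgnou \cite{Pardoux2017} to discard the error made in linearizing the estimators. The delta method of Gao and Zhao \cite{GaoZhao} can replace this last step, but it still needs an MDP for the chain as its input.

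Moderate deviations of chains of this kind have been obtained by exponential martingales and Girsanov's theorem \cite{Xue}, by variational representations \cite{BudhirajaWu}, by strong Gaussian approximation \cite{Prodhomme} and by viscosity solutions of Hamilton--Jacobi equations \cite{ColletKraaij}. Closest to our approach is that of Pardoux \cite{Pardoux2020}, who computes limits of Laplace transforms for epidemics near an endemic equilibrium. He first freezes the jump rates and linearizes the drift, and then controls the two errors with Gronwall's lemma, stopping times and exponential moment estimates. All of these works concern whole trajectories, and we do not reprove their results.

The estimators depend only on two counts at the final time, and this allows a much shorter argument. There are three errors to control, coming from the nonlinearity of the estimator, the nonlinearity of the drift and the randomness of the jump rates. We absorb all three, pointwise on the whole state space, into one quadratic term of a test function. As a result we need no preliminary law of large numbers or concentration inequality, no stopping time, no tightness argument and no variational problem. The probabilistic facts we quote are the forward equation of a finite Markov chain, the continuity theorem for moment generating functions, Slutsky's lemma and the Cram\'er--Wold device. It\^o's formula appears only in rewriting the covariance matrix of \cite{BuXue} as an integral.

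The ingredients are classical. Applying the generator to exponentials is the basis of the method of Feng and Kurtz \cite{FengKurtz}, and test functions like ours but without the quadratic term appear in \cite{Xue}. Quadratic penalties are standard in comparison arguments for Hamilton--Jacobi equations (see Section 3 of \cite{ColletKraaij}). Our linear term comes from the variation-of-constants formula in Chapter 11 of \cite{Ethier1986}. The passage from Laplace transforms to tails is Cram\'er's change of measure, as in the G\"artner--Ellis theorem \cite[Section 2.3]{Dembo1998}. Our contribution is the two-sided comparison in Proposition \ref{prop Laplace} and its direct application to the truncated estimators.

\section{Main results and their applications}\label{section two}

This section states the three theorems of \cite{BuXue}. Fix an observation time $T>0$, denoted there by $T_0$, and assume throughout that $A_0=C_n$. For $x,y>0$ let
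\[
K(x,y)=\Big(1+x\int_0^Te^{(x-y)r}\,dr\Big)^{-1}.
\]
Evaluating the integral gives the function $K$ of \cite{BuXue}. In the present form it is clear that $K$ is smooth, that $\partial_yK>0$, and that $K(x,\cdot)$ maps $(0,\infty)$ onto $(e^{-xT},1)$. Let $H(x,\cdot)$ be the inverse of $K(x,\cdot)$. By the implicit function theorem, $H(x,z)$ is smooth on $\{x>0,\ e^{-xT}<z<1\}$ and $\partial_zH>0$.

Let $X_n=|A_T|$, and let $V_n$ count the vertices that are infectious throughout $[0,T]$. The estimators are
\[
\hat\theta_n=-\frac1T\log\frac{V_n}{n},\qquad
\hat\lambda_n=H\Big(\hat\theta_n,\frac{X_n}{n}\Big).
\]
Both formulas make sense when $0<V_n<X_n<n$. Outside this event the estimators may be given any real values, and the theorems hold for every such choice.

\begin{theorem}\label{theorem LLN}
As $n\to\infty$, $\hat\lambda_n\to\lambda$ and $\hat\theta_n\to\theta$ in probability.
\end{theorem}

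The CLT requires some notation. Vectors are columns, and $\tr$ denotes transposition. Put
\begin{gather*}
l_1=(-1,-1)^\tr,\qquad l_2=(-1,0)^\tr,\qquad l_3=(1,0)^\tr,\\
F_1(x,y)=\theta y,\qquad F_2(x,y)=\theta(x-y),\qquad F_3(x,y)=\lambda x(1-x),\\
b(x,y)=\sum_{i=1}^3l_iF_i(x,y)=\big(\lambda x(1-x)-\theta x,\ -\theta y\big)^\tr,
\end{gather*}
and let $z_t=(x_t,v_t)^\tr$, where
\[
x_t=\Big(1+\theta\int_0^te^{(\theta-\lambda)r}\,dr\Big)^{-1},\qquad v_t=e^{-\theta t}.
\]
Then $x_T=K(\theta,\lambda)$, and $0<v_t<x_t<1$ for $t>0$. Since $(1/x_t)'=\lambda+(\theta-\lambda)/x_t$, we have
\begin{equation}\label{equ ODE}
z_t'=b(z_t),\qquad z_0=(1,1)^\tr.
\end{equation}
On the open triangle $\{0<y<x<1\}$ define the smooth map
\[
G(x,y)=\Big(H\big(-\tfrac1T\log y,\,x\big),\ -\tfrac1T\log y\Big)^\tr.
\]
It sends $(X_n/n,V_n/n)$ to $(\hat\lambda_n,\hat\theta_n)^\tr$ and $z_T$ to $(\lambda,\theta)^\tr$. Keeping the numbering of \cite{BuXue}, we write $M_3$ for the Jacobian matrix of $G$ at $z_T$ and $M_5(t)$ for that of $b$ at $z_t$:
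\[
M_3=\begin{pmatrix}
\partial_zH & -\frac{e^{\theta T}}{T}\,\partial_xH\\[2pt]
0 & -\frac{e^{\theta T}}{T}
\end{pmatrix},\qquad
M_5(t)=\begin{pmatrix}
\lambda-\theta-2\lambda x_t & 0\\
0 & -\theta
\end{pmatrix}.
\]
Here the derivatives of $H$ are taken at $(\theta,x_T)$. Finally, set
\[
M_4(t)=\sum_{i=1}^3F_i(z_t)\,l_il_i^\tr,\qquad \Gamma=M_3\Sigma_TM_3^\tr,
\]
where $\Sigma_T$ is the covariance matrix at time $T$ of the solution of
\[
dY_t=M_5(t)Y_t\,dt+M_4^{1/2}(t)\,dB_t,\qquad Y_0=0,
\]
driven by a standard planar Brownian motion $B$.

\begin{theorem}\label{theorem CLT}
As $n\to\infty$, the law of $\sqrt n\,(\hat\lambda_n-\lambda,\ \hat\theta_n-\theta)^\tr$ converges weakly to the Gaussian law $N(0,\Gamma)$.
\end{theorem}

\begin{remark}\label{remark covariance}
Let $\Psi(t)=\exp\int_t^TM_5(r)\,dr$. As $M_5$ is diagonal, $\Psi'=-\Psi M_5$. It\^o's formula gives $Y_T=\int_0^T\Psi(t)M_4^{1/2}(t)\,dB_t$, so
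\begin{equation}\label{equ Sigma}
\Sigma_T=\int_0^T\Psi(t)M_4(t)\Psi(t)^\tr\,dt,
\end{equation}
as in Remark 2.1 of \cite{BuXue}. For $t>0$ the numbers $F_i(z_t)$ are positive, and the $l_i$ span $\mathbb R^2$, so $M_4(t)$ is positive definite. Since $\Psi(t)$ and $M_3$ are invertible, $\Gamma$ is positive definite.
\end{remark}

The test proposed in \cite{BuXue} follows from these theorems. By \eqref{equ Sigma}, $\Gamma=\Gamma(\lambda,\theta)$ is continuous in the parameters. Hence rejecting the hypothesis $\lambda=\lambda_0$ when
\[
\sqrt n\,|\hat\lambda_n-\lambda_0|>1.96\,\Gamma_{11}(\lambda_0,\hat\theta_n)^{1/2}
\]
has asymptotic level $P(|N(0,1)|>1.96)\approx0.05$.

The third theorem describes errors of size between $n^{-1/2}$ and $1$.

\begin{theorem}\label{theorem MDP}
Let $\{a_n\}$ be positive numbers with $a_n/n\to0$ and $a_n/\sqrt n\to\infty$. For every $\epsilon>0$,
\begin{align*}
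\lim_{n\to\infty}\frac{n}{a_n^2}\log P\Big(\frac{n}{a_n}|\hat\lambda_n-\lambda|>\epsilon\Big)&=-\frac{\epsilon^2}{2\Gamma_{11}},\\
\lim_{n\to\infty}\frac{n}{a_n^2}\log P\Big(\frac{n}{a_n}|\hat\theta_n-\theta|>\epsilon\Big)&=-\frac{\epsilon^2}{2\Gamma_{22}}.
\end{align*}
\end{theorem}

Taking $a_n=n^\alpha$ with $\frac12<\alpha<1$ gives the confidence intervals of \cite{BuXue}. The interval with endpoints $\hat\lambda_n\pm n^{\alpha-1}$ misses $\lambda$ with probability $\exp\{-(1+o(1))n^{2\alpha-1}/(2\Gamma_{11})\}$.

\section{The proofs}\label{section three}

In this section we prove the Laplace transform bound and deduce Theorems \ref{theorem LLN} and \ref{theorem CLT}. Theorem \ref{theorem MDP} is deduced from the same bound in the appendix.

As in \cite{BuXue}, let $X_t^n=|A_t|$, let $V_t^n$ count the vertices that are infectious throughout $[0,t]$, and put $Z_t=n^{-1}(X_t^n,V_t^n)^\tr$. The first recovery of a vertex, a later recovery and an infection move $Z_t$ by $l_1/n$, $l_2/n$ and $l_3/n$ respectively. The $i$th kind of jump has rate $nF_i(Z_t)$. Thus $Z$ is a Markov chain on a finite subset of $\Delta=\{0\le y\le x\le1\}$, with $Z_0=z_0$ and generator
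\[
L_n\psi(z)=n\sum_{i=1}^3F_i(z)\big[\psi(z+l_i/n)-\psi(z)\big].
\]
For every smooth $\psi(t,z)$, Kolmogorov's forward equation gives
\begin{equation}\label{equ forward}
\frac{d}{dt}E\,\psi(t,Z_t)=E\,(\partial_t\psi+L_n\psi)(t,Z_t).
\end{equation}

\begin{proposition}\label{prop Laplace}
Let $\eta\in\mathbb R^2$ and $\beta\ge1$, and put $\sigma^2=\eta^\tr\Sigma_T\eta$. Suppose that the random variables $W_n$ satisfy
\begin{equation}\label{equ sandwich}
\big|W_n-\eta\cdot(Z_T-z_T)\big|\le\beta\,|Z_T-z_T|^2.
\end{equation}
Then there is a constant $\kappa$ such that, for all $n$ and all $s\in[-1,1]$,
\begin{equation}\label{equ Laplace}
\Big|\log Ee^{nsW_n}-\frac{ns^2\sigma^2}{2}\Big|\le\kappa\,\big(|s|+n|s|^3\big).
\end{equation}
\end{proposition}

\begin{proof}
Changing the signs of $W_n$ and $\eta$ if necessary, we may assume $0\le s\le1$. Below, $(t,z)$ ranges over the compact set $[0,T]\times\Delta$, and $w=z-z_t$. All constants, including those implied by $O(\cdot)$, depend only on $\lambda,\theta,T,\eta,\beta$.

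\emph{Step 1: two test functions.} Let $p_t=\Psi(t)^\tr\eta$ and $q(t)=\sum_iF_i(z_t)(l_i\cdot p_t)^2$. By Remark \ref{remark covariance},
\[
p_t'=-M_5(t)^\tr p_t,\qquad p_T=\eta,\qquad \int_0^Tq(t)\,dt=\sigma^2.
\]
Write $D=\partial_t+b(z)\cdot\nabla$, where $\nabla$ acts on $z$. By \eqref{equ ODE},
\[
D(p_t\cdot w)=p_t\cdot\big(b(z)-b(z_t)-M_5(t)w\big),\qquad
D|w|^2=2w\cdot\big(b(z)-b(z_t)\big).
\]
By Taylor's formula for the polynomial $b$, both expressions are at most $c|w|^2$ in absolute value, for some constant $c>0$. Define
\[
f_\pm(t,z)=p_t\cdot w\pm\gamma_t|w|^2,\qquad \gamma_t=\beta e^{(2c+1)(T-t)}.
\]
Since $\gamma_t\ge1$,
\begin{equation}\label{equ drift}
\pm Df_\pm\le\big(c+c\gamma_t-(2c+1)\gamma_t\big)|w|^2\le-|w|^2.
\end{equation}

\emph{Step 2: the generator.} We have $\nabla f_\pm=p_t\pm2\gamma_tw$ and
\[
h_i^\pm:=n\big[f_\pm(t,z+l_i/n)-f_\pm(t,z)\big]=l_i\cdot\nabla f_\pm\pm\gamma_t|l_i|^2/n.
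\]
In particular $h_i^\pm$ is bounded and equals $l_i\cdot p_t+O(|w|+1/n)$. Hence
\[
e^{sh_i^\pm}-1=s\,l_i\cdot\nabla f_\pm+\frac{s^2}{2}(l_i\cdot p_t)^2+O\Big(s^2|w|+\frac sn+s^3\Big).
\]
Multiply by $nF_i(z)$ and sum over $i$, using $F_i(z)=F_i(z_t)+O(|w|)$ in the second term. This gives
\begin{align*}
R_\pm:=e^{-nsf_\pm}(\partial_t+L_n)e^{nsf_\pm}
&=ns\,\partial_tf_\pm+n\sum_{i=1}^3F_i(z)\big(e^{sh_i^\pm}-1\big)\\
&=ns\,Df_\pm+\frac{ns^2}{2}q(t)+O\big(ns^2|w|+s+ns^3\big).
\end{align*}
By \eqref{equ drift}, there are therefore constants $c_1,c_2$ such that
\begin{equation}\label{equ key}
\pm\Big(R_\pm-\frac{ns^2}{2}q(t)\Big)\le ns\big(c_1s|w|-|w|^2\big)+c_1(s+ns^3)\le c_2(s+ns^3).
\end{equation}
The last inequality holds because $c_1s|w|-|w|^2\le c_1^2s^2/4$. The final bound does not depend on $z$.

\emph{Step 3: integration.} Let $m_\pm(t)=Ee^{nsf_\pm(t,Z_t)}$. Then $m_\pm(0)=1$, and \eqref{equ forward} gives $m_\pm'(t)=E[R_\pm(t,Z_t)e^{nsf_\pm(t,Z_t)}]$. By \eqref{equ key},
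\[
\pm\Big(\frac{m_\pm'(t)}{m_\pm(t)}-\frac{ns^2}{2}q(t)\Big)\le c_2(s+ns^3).
\]
Integrating over $[0,T]$, we obtain
\[
\pm\Big(\log m_\pm(T)-\frac{ns^2\sigma^2}{2}\Big)\le c_2T(s+ns^3).
\]
Assumption \eqref{equ sandwich} says exactly that $f_-(T,Z_T)\le W_n\le f_+(T,Z_T)$. Hence $m_-(T)\le Ee^{nsW_n}\le m_+(T)$, and \eqref{equ Laplace} holds with $\kappa=c_2T$.
\end{proof}

To apply this to the estimators, fix $u\in\mathbb R^2\setminus\{0\}$ and from now on let
\[
U_n=u\cdot(\hat\lambda_n-\lambda,\ \hat\theta_n-\theta)^\tr,\qquad
W_n=\max\{-1,\min\{1,U_n\}\}.
\]
The truncation leaves the events of interest unchanged:
\begin{equation}\label{equ same}
\{|U_n|>\rho\}=\{|W_n|>\rho\}\qquad\text{for~}0<\rho<1.
\end{equation}

\begin{proposition}\label{prop estimator}
The truncated errors $W_n$ satisfy \eqref{equ Laplace} with $\sigma^2=u^\tr\Gamma u>0$.
\end{proposition}

\begin{proof}
It suffices to check \eqref{equ sandwich} with $\eta=M_3^\tr u$ and some $\beta$ independent of $n$. The function $g=u\cdot(G-G(z_T))$ vanishes at $z_T$ and has gradient $\eta$ there. Choose $\delta>0$ so that the closed ball of radius $\delta$ about $z_T$ lies in the open triangle and $|g|\le1$ on it. If $|Z_T-z_T|\le\delta$, then $W_n=g(Z_T)$, and \eqref{equ sandwich} is Taylor's formula for $g$ on this ball. Otherwise the left side of \eqref{equ sandwich} is at most
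\[
1+|\eta|\,|Z_T-z_T|\le\big(\delta^{-2}+|\eta|\delta^{-1}\big)|Z_T-z_T|^2.\qedhere
\]
\end{proof}

Each theorem now corresponds to a choice of $s$ in \eqref{equ Laplace}.

\begin{proof}[Proof of Theorem \ref{theorem LLN}]
Taking $s=\pm1/\sqrt n$ shows that $Ee^{\sqrt n|W_n|}\le2e^{\sigma^2/2+2\kappa}$. By \eqref{equ same} and Markov's inequality, $P(|U_n|>\rho)=O(e^{-\rho\sqrt n})$ for $0<\rho<1$. Now take $u=(1,0)^\tr$ and $u=(0,1)^\tr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem CLT}]
For fixed $r\in\mathbb R$ and $n\ge r^2$, taking $s=r/\sqrt n$ gives
\[
\Big|\log Ee^{r\sqrt nW_n}-\frac{r^2\sigma^2}{2}\Big|\le\frac{\kappa(|r|+|r|^3)}{\sqrt n}\to0.
\]
Pointwise convergence on $\mathbb R$ of moment generating functions to that of a Gaussian law implies weak convergence to this law \cite{Curtiss}. So $\sqrt nW_n$ converges in distribution to $N(0,u^\tr\Gamma u)$. The same holds for $\sqrt nU_n$, because $P(U_n\ne W_n)=P(|U_n|>1)\to0$ by Theorem \ref{theorem LLN}. As $u$ is arbitrary, the Cram\'er--Wold device finishes the proof.
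\end{proof}

\appendix
\section{Proof of Theorem \ref{theorem MDP}}

\begin{proof}[Proof of Theorem \ref{theorem MDP}]
Take $u=(1,0)^\tr$ or $u=(0,1)^\tr$, so that $\sigma^2=\Gamma_{11}$ or $\sigma^2=\Gamma_{22}$. Put $k_n=a_n^2/n$, which tends to infinity, and $\xi_n=nW_n/a_n$. For fixed $r\in\mathbb R$ and large $n$, we may take $s=ra_n/n$ in \eqref{equ Laplace}. Dividing by $k_n$ gives
\begin{equation}\label{equ A.1}
\Lambda_n(r):=\frac1{k_n}\log Ee^{k_nr\xi_n}=\frac{r^2\sigma^2}{2}+O\Big(\frac{|r|}{a_n}+\frac{|r|^3a_n}{n}\Big)\to\frac{r^2\sigma^2}{2}.
\end{equation}
We show below that this implies
\begin{equation}\label{equ A.2}
\lim_{n\to\infty}\frac1{k_n}\log P(|\xi_n|>\epsilon)=-\frac{\epsilon^2}{2\sigma^2}.
\end{equation}
By \eqref{equ same}, the events $\{|\xi_n|>\epsilon\}$ and $\{\frac{n}{a_n}|U_n|>\epsilon\}$ coincide as soon as $\epsilon a_n/n<1$. Thus \eqref{equ A.2} is the assertion of the theorem.
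\end{proof}

The step from \eqref{equ A.1} to \eqref{equ A.2} is the simplest case of the G\"artner--Ellis theorem on the real line. We include the usual argument for completeness.

\begin{proof}[Proof of Equation \eqref{equ A.2}]
For $r>0$, Markov's inequality gives
\[
P(|\xi_n|\ge\epsilon)\le e^{-k_nr\epsilon}\big(e^{k_n\Lambda_n(r)}+e^{k_n\Lambda_n(-r)}\big).
\]
Choosing $r=\epsilon/\sigma^2$, we get
\begin{equation}\label{equ A.3}
\limsup_{n\to\infty}\frac1{k_n}\log P(|\xi_n|\ge\epsilon)\le-\frac{\epsilon^2}{2\sigma^2}.
\end{equation}
For the lower bound, fix $\delta>0$ and put $\mu=\epsilon+\delta$ and $r=\mu/\sigma^2$. Define a probability measure by $dQ_n=e^{k_n(r\xi_n-\Lambda_n(r))}dP$. For every $h\in\mathbb R$,
\[
\frac1{k_n}\log E_{Q_n}e^{k_nh(\xi_n-\mu)}=\Lambda_n(r+h)-\Lambda_n(r)-h\mu\to\frac{h^2\sigma^2}{2}.
\]
The argument for \eqref{equ A.3} therefore applies to $\xi_n-\mu$ under $Q_n$, and shows that $Q_n(|\xi_n-\mu|<\delta)\to1$. Since
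\[
P(|\xi_n|>\epsilon)\ge P(|\xi_n-\mu|<\delta)\ge e^{k_n(\Lambda_n(r)-r(\mu+\delta))}\,Q_n(|\xi_n-\mu|<\delta),
\]
we conclude that
\[
\liminf_{n\to\infty}\frac1{k_n}\log P(|\xi_n|>\epsilon)\ge-\frac{\mu^2+2\mu\delta}{2\sigma^2}.
\]
Letting $\delta\downarrow0$ and using \eqref{equ A.3} proves \eqref{equ A.2}.
\end{proof}

\end{document}
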